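\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Near-Optimal Rates of Convergence for Adaptive Random Forests via a Polylogarithmic Variance Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subsampled random forest is a generalized U-statistic. Peng, Coleman and Mentch bounded its distance from normality in terms of a variance ratio of the base learner. They controlled this ratio for non-adaptive trees and left the adaptive case open. We show that for fully grown trees that cut midway between observations, the ratio is polylogarithmic in the subsample size $s$ at all but a vanishing fraction of test points. The splits may depend on the responses in any way, so CART is included, and the responses may be discrete. Larger leaves of bounded size are covered under a tail condition that Gaussian noise satisfies. For a forest of $N$ trees built from $n$ observations, this gives a Berry-Esseen bound of order $\sqrt{s/n}+1/\sqrt N$, up to logarithms, with no hypothesis on the variance or moments of the trees. Neither term can be improved by more than a logarithmic factor, and the exceptional test points cannot be removed in this generality.
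\end{abstract}

\section{Introduction}\label{sec:intro}

A random forest \cite{Breiman} predicts by averaging many randomized decision trees. Each tree is usually grown by the CART criterion \cite{CART}, so the same responses first choose the partition and are then averaged within it. This double use of the data lets forests adapt to the signal. It is also the main obstacle to describing their sampling distribution.

Much of the theory therefore concerns either weaker properties or modified trees. Scornet, Biau and Vert \cite{SBV} proved consistency of CART forests in additive models, and Lin and Jeon \cite{LJ} described forests as averages over potential nearest neighbors. Mentch and Hooker \cite{MH} treated subsampled forests as U-statistics of growing order. Wager and Athey \cite{WA} proved asymptotic normality for \emph{honest} trees, which never use the same response for both splitting and prediction. Rates of normal approximation are known for Mondrian forests \cite{CKU} and potential nearest neighbor forests \cite{SBBP}, whose weights ignore the responses.

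Peng, Coleman and Mentch \cite{PCM} gave central limit theorems and Berry-Esseen bounds for arbitrary base learners, and Leung \cite{Leung} sharpened their bound for incomplete U-statistics with non-random kernels. These bounds involve the \emph{variance ratio} $\zeta_s/(s\zeta_1)$, which compares the variance of a learner built on $s$ observations with that of its linear projection. The central hypothesis in \cite{PCM} is that this ratio is $o(n/s)$. The recent optimal bounds for symmetric statistics in \cite{JLWZ} likewise involve the variance of the nonlinear part, and are stated for a fixed order.

With $p$ features, the ratio is $O((\log s)^p)$ for the honest trees of \cite{WA} and $O((\log s)^{2p-2})$ for the non-adaptive trees of \cite{PCM}. Its behavior for adaptive trees is posed as an open problem in \cite{PCM}. The best published estimate we know for them is the Cram\'er-Rao bound $\zeta_1\gtrsim s^{-2}$ of Song, Chen and Kato \cite{SCK}. It requires noise with finite Fisher information, and when $\zeta_s$ is of constant order it verifies the hypothesis only for $s=o(\sqrt n)$.

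In this paper we prove a polylogarithmic bound on the variance ratio with no restriction on how splits are selected. Our main result, Theorem \ref{thm:main}, states that outside a set of test points of probability $\delta$, the Kolmogorov distance between the standardized forest and the normal distribution is at most
\[
C\Big(\frac{\log s}{\delta}\Big)^{A}\Big(\sqrt{\frac sn}+\frac1{\sqrt N}\Big).
\]
This applies to subsampled CART forests and tends to zero for $s$ as large as $n$ divided by a power of $\log n$.

Section \ref{sec:background} defines the estimators and lists the assumptions. Section \ref{sec:normality} gives the central limit theorem and the variance ratio bounds behind it. Section \ref{sec:BE} gives the Berry-Esseen bound and matching lower bounds, and Section \ref{sec:discussion} discusses limitations. All proofs are in the appendices.

\section{Background}\label{sec:background}

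Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., where $X_i$ has law $\mu$ on $Q=[0,1)^p$ and $Y_i$ is real. Throughout, $4\le s\le n$ and $1\le N\le\binom ns$. Let $h(Z_1,\dots,Z_s;\omega)$ be symmetric in the observations, with $\omega$ denoting independent randomness.

\begin{definition}[generalized U-statistic, \cite{PCM}]
For each $s$-subset $S$ of $\{1,\dots,n\}$, let $\omega_S$ be a copy of $\omega$ and let $\rho_S$ be Bernoulli with mean $N/\binom ns$, all independent of each other and of the data. Set
\[
U=\frac1{\hat N}\sum_S\rho_S\,h(Z_S;\omega_S),\qquad \hat N=\sum_S\rho_S,
\]
with $U=0$ if $\hat N=0$. The statistic is complete when $N=\binom ns$.
\end{definition}

Write $\theta=\E h$, $g(z)=\E[h\mid Z_1=z]-\theta$, $\zeta_1=\E g(Z_1)^2$ and $\zeta_s=\V(h)$. We measure the distance from normality by
\[
\Delta=\sup_{z\in\mathbb R}\left|\Pr\left\{\frac{U-\theta}{\sqrt{s^2\zeta_1/n+\zeta_s/N}}\le z\right\}-\Phi(z)\right|.
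\]
We use two standard consequences of the H-decomposition \cite{Hoeffding,PCM}. First, $s\zeta_1\le\zeta_s$. Second, passing from a non-random kernel to its complete U-statistic multiplies the variance of the component of order $j$ by $\binom sj/\binom nj\le(s/n)^j$. In particular, the variance of that statistic lies between $s^2\zeta_1/n$ and $s\zeta_s/n$.

We now describe the base learners. Cells are products of half-open intervals, and the observed values of each feature are almost surely distinct under the assumptions below.

\begin{definition}[tree learners]
A midpoint tree on $X_1,\dots,X_s$ is obtained from $Q$ by repeatedly choosing a cell and a coordinate, and cutting the cell halfway between two consecutive values of that coordinate among the points in the cell.

A tree learner is a measurable, permutation-invariant rule that maps $(Z_1,\dots,Z_s;\omega)$ to a midpoint tree and a function $T:Q\to\mathbb R$ that is constant on each leaf. It is an adaptive $k$-tree if each leaf contains at most $k$ points and $T$ is the average response in the leaf.
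\end{definition}

The choice of cuts is unrestricted. CART with the usual midpoint convention \cite{SBV}, any value of \texttt{mtry}, and splitting continued until cells hold at most $k$ points is an adaptive $k$-tree. Stopping at pure cells makes no difference, since splitting them leaves $T$ unchanged. The case $k=1$ is that of fully grown trees.

The forest prediction at $x$ is the generalized U-statistic with kernel $h=T(x)$. We write $U(x)$, $\theta(x)$, $g_x$, $\zeta_1(x)$, $\zeta_s(x)$ and $\Delta(x)$ for the associated quantities. We fix a version of the conditional law of $Y$ given $X$, and conditioning on $X_1=u$ or $Z_1=z$ is understood as substitution. For some $\Lambda\ge1$ we assume:
\begin{description}
\item[(A1)] $\mu$ has a density with values in $[1/\Lambda,\Lambda]$.
\item[(A2)] $\E[Y^4\mid X=u]\le\Lambda$ and $\V(Y\mid X=u)\ge1/\Lambda$ for all $u$.
\item[(A3)] Either $k=1$, or for all $t>0$ and all $u,u'$,
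\[
\Pr(|Y|>2t\mid X=u)\ge\Lambda^{-1}\Pr(|Y|>t\mid X=u')^{\Lambda}.
\]
\end{description}
Assumption (A1) is the one made in \cite{PCM} for non-adaptive trees. The regression function need not be continuous, and binary responses are allowed when $k=1$. The tail condition in (A3) holds, for example, if $Y=f(X)+\sigma(X)\varepsilon$ with $f$, $\sigma$ and $1/\sigma$ bounded and with independent Gaussian, Laplace or Student noise.

Unless stated otherwise, $c$, $C$ and $A$ are positive constants that depend only on $p$, $k$ and $\Lambda$ and may change between occurrences. They never depend on the splitting rule.

\section{Asymptotic Normality}\label{sec:normality}

We first state the qualitative form of the result. It gives the conclusion of Theorem 2 of \cite{PCM} for adaptive forests without assuming the variance ratio condition or bounded moment ratios for the trees.

\begin{theorem}\label{thm:clt}
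Assume (A1)--(A3), and choose an adaptive $k$-tree for each $s$. There are sets $\mathcal E_s\subset Q$ with $\mu(\mathcal E_s)\le(\log s)^{-2}$ such that
\[
\sup_{x\notin\mathcal E_s}\Delta(x)\to0\qquad\text{whenever}\qquad s\to\infty\quad\text{and}\quad\frac{\min\{n/s,N\}}{(\log s)^A}\to\infty .
\]
If in addition $s$ is always a power of two, then $\Delta(x)\to0$ for almost every $x$.
\end{theorem}

Theorem \ref{thm:clt} is deduced from the Berry-Esseen bound in Appendix \ref{app:BE}. The main work is a lower bound on $\zeta_1(x)$.

\subsection{Variance Ratio Behavior}

For an honest or non-adaptive tree, changing a response used for prediction leaves the weights fixed, so its effect on $T(x)$ has a known sign. For an adaptive tree, the change can also move the splits, and the two effects may cancel. We show that they cannot cancel at most test points, provided the learner reacts to its own training responses.

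For a tree learner, let $G(u,y)=\E[T(u)\mid Z_1=(u,y)]$ be the expected fit at a training point, and define
\[
\tau=\inf_{u\in Q}\E\Big[\,\big|G(Z_1)-\E[G(Z_1)\mid X_1]\big|\ \Big|\ X_1=u\Big].
\]
This is a local relative of the covariance penalty in \cite{Efron}. A fully grown tree interpolates, so $G(u,y)=y$ whatever its splitting rule.

\begin{theorem}\label{thm:general}
Assume (A1). Let $T$ be a tree learner with $\tau>0$ and $\E[T(x)^2\mid X_1=u]\le L^2<\infty$ for all $x,u$. For every $\delta\in(0,1)$,
\[
s\zeta_1(x)\ge c\,L^2\Big(\frac\tau L\Big)^{9p}\Big(\frac\delta{\log s}\Big)^{A}
\]
outside a set of $\mu$-measure at most $\delta$. Here $A$ depends only on $p$, and $c$ only on $p$ and $\Lambda$.
\end{theorem}

Theorem \ref{thm:general} restricts neither the leaf sizes nor the way leaf values are computed. For leaf averages we can bound $\tau$ and $L$. The result is conveniently expressed through
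\begin{equation}\label{eq:kappa}
\kappa=\frac{\|h-\theta\|_4}{\sqrt{s\zeta_1}},\qquad\text{which satisfies}\qquad 1\le\frac{\zeta_s}{s\zeta_1}\le\kappa^2 .
\end{equation}

\begin{theorem}\label{thm:ratio}
Assume (A1)--(A3). For every adaptive $k$-tree and every $\delta\in(0,1)$ there is a set $\mathcal E$ with $\mu(\mathcal E)\le\delta$ such that
\[
\frac{\zeta_s(x)}{s\zeta_1(x)}\le\kappa(x)^2\le C\Big(\frac{\log s}\delta\Big)^A\qquad\text{for all }x\notin\mathcal E .
\]
When $k=1$, the exponent $A$ depends only on $p$.
\end{theorem}

The proofs are in Appendix \ref{app:A}, and the argument for Theorem \ref{thm:general} has three steps. Consider the neighborhood $\{x:\prod_j|x_j-u_j|\le v\}$ of a training point $u$, with $v$ slightly smaller than $1/s$. We first show that, simultaneously for all midpoint trees, most such neighborhoods contain no vertex of any leaf. Mixed differences of $T$ then vanish there, and this property survives averaging over the other data. Next we show that a function with this property cannot be large at $u$ and small elsewhere in the neighborhood, even when it is observed only on a prescribed set of positive measure. Finally, we take that set to be the set where $\zeta_1$ is small and obtain a contradiction.

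Some test points must be excluded, because at a single point the cancellation can occur.

\begin{proposition}\label{prop:exception}
Let $p\ge2$, let $X$ be uniform on $Q$, and let $Y$ be an independent uniform sign. For each $x_0\in Q$ there are adaptive $1$-trees, one for each odd $s$, whose complete forests satisfy
\[
\frac ns\,U(x_0)\rightsquigarrow\frac2\pi\,\mathcal Z_1\mathcal Z_2\qquad\text{whenever }s/n\to0\text{ and }s/n^{2/3}\to\infty,
\]
where $\mathcal Z_1,\mathcal Z_2$ are independent standard normal variables.
\end{proposition}

The proof is in Appendix \ref{app:exception}.

\section{Berry-Esseen Bounds}\label{sec:BE}

\subsection{Bounds for Adaptive Forests}

We need a bound for generalized U-statistics in which the kernel enters only through $\kappa$.

\begin{proposition}\label{prop:BE}
There is an absolute constant $C$ such that every generalized U-statistic with $\E h^4<\infty$ and $\zeta_1>0$ satisfies
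\[
\Delta\le C\kappa^3\Big(\sqrt{\frac sn}+\frac1{\sqrt N}\Big).
\]
\end{proposition}

This is an auxiliary result, close to the fourth moment bound of Leung \cite{Leung}. We include a short proof, based on the conditioning argument of Chen and Kato \cite{CK}, because we need random kernels and all values of $N$. Combining it with Theorem \ref{thm:ratio} gives our main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). For every adaptive $k$-tree on $s$ observations and every $\delta\in(0,1)$ there is a set $\mathcal E$ with $\mu(\mathcal E)\le\delta$ such that, for all $x\notin\mathcal E$, all $n\ge s$ and all $1\le N\le\binom ns$,
\[
\sup_{z\in\mathbb R}\left|\Pr\left\{\frac{U(x)-\theta(x)}{\sqrt{s^2\zeta_1(x)/n+\zeta_s(x)/N}}\le z\right\}-\Phi(z)\right|
\le C\Big(\frac{\log s}\delta\Big)^A\Big(\sqrt{\frac sn}+\frac1{\sqrt N}\Big).
\]
\end{theorem}

\begin{remark}
Theorem 5 of \cite{PCM} bounds the same distance. It assumes bounded ratios of kernel moments up to order six, and its bound contains the variance ratio, the quantity $\E|g|^3/\zeta_1^{3/2}$, and the terms $(s/n)^{1/3}$ and $N^{-1/2+\eta_0}$. The bound in Theorem \ref{thm:main} contains no unknown functional of the trees. For $s\asymp n^\beta$ with any $\beta\in(0,1)$, $N\ge n/s$ and $\delta=1/\log n$, it is $n^{-(1-\beta)/2}$ up to logarithms.
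\end{remark}

\subsection{Tightness of the Bound}

Both terms in Theorem \ref{thm:main} are needed. Consider the fully grown tree that cuts only along the first coordinate. When $p=1$, this gives the same predictions as the fully grown CART tree.

\begin{proposition}\label{prop:lower}
For this tree, let $X$ be uniform and independent of $Y$. There is an absolute constant $c>0$ such that the following hold at every $x$.
\begin{enumerate}
\item If $Y+1$ is standard exponential and the forest is complete, then $\Delta(x)\ge c\sqrt{s/n}$.
\item If $Y$ is a uniform sign and $N\le n/s$, then $\Delta(x)\ge c/\sqrt N-e^{-N/3}$.
\end{enumerate}
\end{proposition}

The first part also shows that $s=o(n)$ is necessary, so the range of subsample sizes in Theorem \ref{thm:clt} is optimal up to logarithms. The proof is in Appendix \ref{app:lower}.

\section{Discussion}\label{sec:discussion}

At most test points, response-dependent splitting costs at most a logarithmic factor in the variance ratio and in the rate of normal approximation. For fully grown trees, the only properties used are interpolation and the midpoint convention.

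The results have several limitations. The exponent that we obtain in Theorem \ref{thm:general} is of order $p^32^p$, so the bounds describe rates in fixed dimension and are not numerically useful at practical sample sizes. As in \cite{PCM}, the forest is centered at its own mean, and we say nothing about its bias. For $k>1$, assumption (A3) excludes bounded responses; a lower bound on $\tau$ for a particular splitting rule would remove this restriction. Finally, the trees in Proposition \ref{prop:exception} are designed around $x_0$. We do not know whether CART itself has exceptional points.

\begin{thebibliography}{99}\small
\bibitem{BD} G. Biau and L. Devroye. On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification. \emph{J. Multivariate Anal.} 101:2499--2518, 2010.
\bibitem{Breiman} L. Breiman. Random forests. \emph{Machine Learning} 45:5--32, 2001.
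\bibitem{CART} L. Breiman, J. Friedman, R. Olshen and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{CKU} M. Cattaneo, J. Klusowski and W. Underwood. Inference with Mondrian random forests. arXiv:2310.09702.
\bibitem{CS} L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13:581--599, 2007.
\bibitem{CK} X. Chen and K. Kato. Randomized incomplete U-statistics in high dimensions. \emph{Ann. Statist.} 47:3127--3156, 2019.
\bibitem{DTU} D. D\~ung, V. Temlyakov and T. Ullrich. Hyperbolic cross approximation. arXiv:1601.03978.
\bibitem{Efron} B. Efron. The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.} 99:619--632, 2004.
\bibitem{GMT} H. Gazit, G. Miller and S.-H. Teng. Optimal tree contraction in the EREW model. In \emph{Concurrent Computations}, Plenum, 1988.
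\bibitem{Gowers} W. T. Gowers. Hypergraph regularity and the multidimensional Szemer\'edi theorem. \emph{Ann. of Math.} 166:897--946, 2007.
\bibitem{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19:293--325, 1948.
\bibitem{JLWZ} B.-Y. Jing, Y. Liu, S. Wang and W. Zhou. Optimal normal approximation for symmetric statistics. arXiv:2610.02724.
\bibitem{KG} D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444.
\bibitem{Leung} D. Leung. Berry-Esseen theorems for the asymptotic normality of incomplete U-statistics with Bernoulli sampling. arXiv:2406.05394.
\bibitem{LJ} Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. \emph{J. Amer. Statist. Assoc.} 101:578--590, 2006.
\bibitem{LW} N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, UC Santa Cruz, 1986.
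\bibitem{MH} L. Mentch and G. Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. \emph{J. Mach. Learn. Res.} 17(26):1--41, 2016.
\bibitem{PCM} W. Peng, T. Coleman and L. Mentch. Rates of convergence for random forests via generalized U-statistics. \emph{Electron. J. Statist.} 16:232--292, 2022. arXiv:1905.10651.
\bibitem{SBV} E. Scornet, G. Biau and J.-P. Vert. Consistency of random forests. \emph{Ann. Statist.} 43:1716--1741, 2015.
\bibitem{SBBP} Z. Shi, C. Bhattacharjee, K. Balasubramanian and W. Polonik. Multivariate Gaussian approximation for random forest via region-based stabilization. arXiv:2403.09960.
\bibitem{SCK} Y. Song, X. Chen and K. Kato. Approximating high-dimensional infinite-order U-statistics: statistical and computational guarantees. \emph{Electron. J. Statist.} 13:4794--4848, 2019.
\bibitem{WA} S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113:1228--1242, 2018.
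\bibitem{WW} S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
\end{thebibliography}

\appendix

\section{Proofs in Section \ref{sec:normality}}\label{app:A}

Write $[p]=\{1,\dots,p\}$ and let $\vol$ be Lebesgue measure. For $u\in[0,1]^p$ and integers $m\ge1$, define
\[
d(x,u)=\prod_{j=1}^p|x_j-u_j|,\qquad H_m(u)=\{x\in Q:d(x,u)\le2^{-m}\}.
\]
For $v\le1$, a product of $p$ independent uniform variables is at most $v$ with probability $v\sum_{i=0}^{p-1}\log^i(1/v)/i!$. Applying this in each orthant around $u$ gives, for all $v>0$,
\begin{equation}\label{eq:vol}
\vol\{x\in Q:d(x,u)\le v\}\le Cv\big(1+\log_+(1/v)\big)^{p-1}.
\end{equation}
In particular, $\vol(H_m(u))\le Cm^{p-1}2^{-m}$.

\subsection{Vertices of Midpoint Trees}

Call an index $i$ \emph{exposed} at level $m$ if $d(X_i,z)\le2^{-m}$ for some vertex $z$ of the closure of some leaf.

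\begin{lemma}\label{lem:exposed}
Assume (A1) and $2^m\ge s$. For every tree learner,
\[
\Pr(1\text{ is exposed at level }m)\le Cm^2(s2^{-m})^{1/(2p)} .
\]
\end{lemma}

As in \cite{WW}, we deal with adaptivity through an event that controls all trees at once. The proof uses the decomposition of a tree at critical nodes from \cite{GMT} and a union bound of sample compression type \cite{LW}.

\begin{proof}
\emph{Step 1: witnesses.} For $J\subset[s]$, let
\[
\mathcal G(J)=\prod_{j=1}^p\Big(\{0,1\}\cup\big\{\tfrac12(X_{a,j}+X_{b,j}):a,b\in J\big\}\Big),
\]
where $a=b$ is allowed. Let $\mathcal H(J)$ be the set of $x\in Q$ with $d(x,z)\le2^{p-m}$ for some $z\in\mathcal G(J)$. Put $\gamma=sm^{p-1}2^{-m}$. By \eqref{eq:vol},
\begin{equation}\label{eq:HJ}
\mu(\mathcal H(J))\le C_1(|J|+2)^{2p}\gamma/s .
\end{equation}
Suppose that $i$ is exposed by a vertex $z$. Each coordinate of $z$ is $0$, $1$, or a midpoint defined by two distinct indices. If $z_j=(X_{i,j}+X_{b,j})/2$, replace $z_j$ by $X_{b,j}$, which doubles $|z_j-X_{i,j}|$. It follows that
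\begin{equation}\label{eq:witness}
X_i\in\mathcal H(W_i),\qquad i\notin W_i,\qquad|W_i|\le2p,
\end{equation}
where $W_i$ consists of the indices other than $i$ that define $z$.

Choose $c_0$ with $C_1(7pc_0)^{2p}=e^{-1}$ and let $M=\lfloor c_0\gamma^{-1/(2p)}\rfloor$. It suffices to bound the probability in the lemma by $Cm\gamma^{1/(2p)}$. This is trivial if $M<2$. If $M>s$, then \eqref{eq:witness} and \eqref{eq:HJ} with $J=\{2,\dots,s\}$ give the bound $Cs^{2p-1}\gamma\le CM^{2p-1}\gamma\le C\gamma^{1/(2p)}$. We therefore assume $2\le M\le s$. Since $M+10p+2\le7pM$,
\begin{equation}\label{eq:small}
\mu(\mathcal H(J))\le\frac1{es}\qquad\text{whenever }|J|\le M+10p .
\end{equation}

\emph{Step 2: an event that does not involve the tree.} A \emph{threshold} is one of the symbols $0,1$ or a pair of distinct indices, the latter standing for their midpoint in a given coordinate. A \emph{frame} is a list of $4p$ thresholds and $2p$ further indices. The thresholds specify the faces of two half-open boxes $P$ and $P'$, which may be empty. There are at most $s^{10p}$ frames. For a frame, let $J_0$ be the set of at most $10p$ indices appearing in it, and let
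\[
J=J_0\cup\{a:X_a\in P\setminus P'\}.
\]
Let $q=\lceil(10p+1)\log s\rceil$. For a fixed frame and a fixed $I\subset[s]\setminus J_0$ of size $q$, consider the event
\begin{equation}\label{eq:bad}
|J\setminus I|\le M+10p\qquad\text{and}\qquad X_i\in\mathcal H(J\setminus I)\ \text{ for all }i\in I .
\end{equation}
Both $J\setminus I$ and $\mathcal H(J\setminus I)$ are determined by $(X_a)_{a\notin I}$. Conditioning on these points and using \eqref{eq:small}, the event has probability at most $(es)^{-q}$. Hence, with probability at least $1-s^{10p}e^{-q}\ge1-1/s$, none of the events \eqref{eq:bad} occurs. We work on this event in the remaining steps.

\emph{Step 3: grouping the leaves.} Further splitting only adds vertices, so in bounding the number of exposed indices we may assume that each leaf contains one point. For a node $v$, let $P_v$ be its cell, $s(v)$ the number of points in it, and $r(v)=\lfloor s(v)/M\rfloor$. Leaves have $r=0$. Call an internal node $v$ with children $v_1,v_2$ \emph{critical} if $r(v)>\max\{r(v_1),r(v_2)\}$.

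The subtree at $v$ has at most $\max\{0,2r(v)-1\}$ critical nodes. This follows by induction from $r(v)\ge r(v_1)+r(v_2)$. If both children have $r\ge1$, the count is at most $1+(2r(v_1)-1)+(2r(v_2)-1)$. If only $v_1$ does, it is at most $2r(v_1)-1+\one\{r(v)>r(v_1)\}$. If neither does, it is $\one\{r(v)\ge1\}$.

Call the root and the children of critical nodes \emph{top} nodes. There are at most $4s/M$ of them. Group the leaves according to their lowest top ancestor, counting a node as its own ancestor. Fix a top node $w$ and let $P=P_w$. If $r(w)=0$, let $P'=\emptyset$. Otherwise, descend from $w$ through children with the same value of $r$ until reaching a critical node $w'$, possibly $w$ itself, and let $P'=P_{w'}$. In both cases $P\setminus P'$ contains fewer than $M$ points. The path from $w$ to a leaf of its group contains no critical node, so these leaves lie in $P\setminus P'$.

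Form the frame that describes $P$ and $P'$ and whose further indices are those of the points of $P'$ with smallest and largest value in each coordinate (arbitrary indices if $P'=\emptyset$). Its set $J$ has at most $M+10p$ elements. We claim that all faces of leaves in the group, other than those at $0$ or $1$, are defined by indices in $J$. Faces inherited from $P$ are defined by indices in $J_0$. Any other face comes from a cut at a node $v$ on the path from $w$ to the leaf. Let $a$ be one of the two indices defining that cut. If $X_a\notin P'$, then $a\in J$. If $X_a\in P'$, then $P'$ lies in the child of $v$ containing $X_a$. The point $X_a$ is extreme in that child along the cut coordinate, hence also extreme in $P'$, and so $a\in J_0$.

\emph{Step 4: counting.} Let $I_0$ be the set of indices outside $J_0$ that are exposed by a vertex of a leaf in this group. By Step 3, each $i\in I_0$ satisfies \eqref{eq:witness} with $W_i\subset J$. Join $i$ to each element of $W_i\cap I_0$. The resulting graph on $I_0$ has average degree at most $4p$, so by Tur\'an's theorem it has an independent set of size at least $|I_0|/(4p+1)$. An independent set $I$ of size $q$ would satisfy $W_i\subset J\setminus I$ for all $i\in I$, and \eqref{eq:bad} would occur. Therefore $|I_0|<(4p+1)q$.

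Summing over groups, at most $(4s/M)\{(4p+1)q+10p\}$ indices are exposed. By permutation invariance, the probability that index $1$ is exposed is the expected fraction of exposed indices. It is thus at most $1/s+C(\log s)/M\le Cm\gamma^{1/(2p)}$.
\end{proof}

\subsection{Functions with Vanishing Mixed Differences}

For a vector $\lambda$ of $p$ nonnegative integers, let $|\lambda|=\sum_j\lambda_j$ and let $R_\lambda(u)$ be the half-open dyadic box containing $u$ with sides $2^{-\lambda_j}$. Given $x,x'$ and $S\subset[p]$, let $x^S$ have coordinates $x'_j$ for $j\in S$ and $x_j$ otherwise.

Call $\phi:Q\to\mathbb R$ \emph{$m$-flat at $u$} if
\begin{equation}\label{eq:flat}
\sum_{S\subset D}(-1)^{|S|}\phi(x^S)=0
\end{equation}
whenever $|\lambda|\ge m$, $\{j:\lambda_j>0\}\subset D\subset[p]$ and $x,x'\in R_\lambda(u)$. The link between mixed differences and dyadic boxes of fixed volume is classical in hyperbolic cross approximation \cite{DTU}. Mixed differences are used to study tree ensembles in \cite{KG}.

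\begin{lemma}\label{lem:flat}
If $i$ is not exposed at level $m$, then $T$ is $m$-flat at $X_i$.
\end{lemma}

\begin{proof}
By linearity it is enough to treat the indicator of a leaf $\prod_jI_j$. The sum in \eqref{eq:flat} is then
\[
\prod_{j\in D}\big(\one_{I_j}(x_j)-\one_{I_j}(x'_j)\big)\prod_{j\notin D}\one_{I_j}(x_j).
\]
If this is nonzero, each $I_j$ with $j\in D$ has an endpoint between $x_j$ and $x'_j$, and so within $2^{-\lambda_j}$ of $X_{i,j}$. Since $\lambda_j=0$ for $j\notin D$, the leaf has a vertex $z$ with $d(X_i,z)\le2^{-|\lambda|}\le2^{-m}$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $a=2p^2+p(p+1)2^p$. For every Borel set $B\subset Q$, integer $m\ge1$ and $\delta\in(0,1)$, there is a Borel set $B_*\subset B$ with $\vol(B\setminus B_*)\le\delta$ and the following property. If $u\in B_*$ and $\phi$ is bounded, measurable and $m$-flat at $u$, then
\[
|\phi(u)|\le C\Big(\frac m\delta\Big)^a\,2^m\int_{B\cap H_m(u)}|\phi(x)|\,dx ,
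\]
where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
\emph{Step 1: the set $B_*$.} Let
\[
K=\lceil2p\log(pm)\rceil,\qquad\eta=\Big(\frac\delta{(K+1)(m+1)^p}\Big)^{2^p}.
\]
For a Borel set $E\subset Q$, define
\begin{align*}
\Pi_\lambda(x,E)&=\{x'\in R_\lambda(x):x^S\in E\text{ for all }S\subset[p]\},\\
E^\circ&=\{x\in E:\vol(\Pi_\lambda(x,E))\ge\eta2^{-|\lambda|}\text{ for all }\lambda\in\{0,\dots,m\}^p\}.
\end{align*}
Fix $\lambda$ and a dyadic box $R$ of that shape. Let $F$ be the set of $x\in E\cap R$ that violate the inequality for this $\lambda$. For $x,x'$ independent and uniform on $R$,
\[
\Big(\frac{\vol(F)}{\vol(R)}\Big)^{2^p}\le\Pr(x^S\in F\text{ for all }S\subset[p])\le\eta .
\]
The first inequality is the box norm inequality \cite{Gowers}, obtained by applying Cauchy-Schwarz once in each coordinate. The second follows by conditioning on $x$. Summing over $R$ and $\lambda$ gives
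\[
\vol(E\setminus E^\circ)\le(m+1)^p\eta^{2^{-p}}=\delta/(K+1).
\]
Set $B_0=B$, $B_{r+1}=B_r^\circ$ and $B_*=B_{K+1}$. Then $\vol(B\setminus B_*)\le\delta$.

\emph{Step 2: a random point near $u$.} Fix $u\in B_*$ and $\phi$. Call a random point $\xi\in R_\lambda(u)$ \emph{$\lambda$-spread} if, for every nonempty $I\subset[p]$, the vector $(\xi_j)_{j\in I}$ has a density bounded by $\eta^{-|I|}\prod_{j\in I}2^{\lambda_j}$.

Start with $\lambda=(m,\dots,m)$ and $\xi$ uniform on $\Pi_\lambda(u,B_K)$. This point is $\lambda$-spread and lies in $B_K$. Applying \eqref{eq:flat} with $D=\{j\}$ and the vector whose only nonzero entry is $m$ in position $j$ shows that $\phi$ does not depend on coordinate $j$ within $R_{(m,\dots,m)}(u)$. This holds for every $j$, so $\phi(\xi)=\phi(u)$.

\emph{Step 3: enlarging the box.} Suppose that $\xi$ is $\lambda$-spread, lies in $B_r$ with $r\ge1$, and has excess $b=|\lambda|-m\ge p$. Put
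\[
t=\lfloor b/p\rfloor,\qquad D=\{j:\lambda_j\ge t\},\qquad\lambda'_j=\max\{\lambda_j-t,0\}.
\]
Then $|\lambda'|\ge m$, $\lambda'$ vanishes outside $D$, and $R_{\lambda'}(\xi)=R_{\lambda'}(u)$. Given $\xi$, draw $\xi'$ uniformly from $\Pi_{\lambda'}(\xi,B_{r-1})$. By \eqref{eq:flat}, there is a fixed nonempty $S\subset D$ with
\[
\E|\phi(\xi^S)|\ge2^{-p}\,\E|\phi(\xi)| .
\]
Let $\lambda^S$ be obtained from $\lambda$ by subtracting $t$ from the entries in $S$. The point $\xi^S$ lies in $B_{r-1}\cap R_{\lambda^S}(u)$, and we check that it is $\lambda^S$-spread. If $I\cap S=\emptyset$, the density bound is inherited from $\xi$. Otherwise, since $\xi\in B_{r-1}^\circ$, the conditional density of $(\xi'_j)_{j\in I\cap S}$ given $\xi$ is at most $\eta^{-1}\prod_{j\in I\cap S}2^{\lambda_j-t}$. Multiplying by the bound for $(\xi_j)_{j\in I\setminus S}$ gives the required bound, because $1+|I\setminus S|\le|I|$.

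Replace $(\xi,\lambda,r)$ by $(\xi^S,\lambda^S,r-1)$. Since $t\ge b/(2p)$, the new excess $b-|S|t$ lies between $0$ and $(1-\frac1{2p})b$. The initial excess is less than $pm$, so after at most $K$ steps we have $m\le|\lambda|<m+p$. The final point lies in $B\cap R_\lambda(u)\subset B\cap H_m(u)$ and has density at most $\eta^{-p}2^{m+p}$. Hence
\[
|\phi(u)|\le2^{pK}\eta^{-p}2^{m+p}\int_{B\cap H_m(u)}|\phi(x)|\,dx .
\]
Finally, $2^{pK}\le Cm^{2p^2}$ and $\eta^{-p}\le C(m/\delta)^{p(p+1)2^p}$.
\end{proof}

\subsection{Variance Ratios for Adaptive Trees}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Rescale $T$ so that $L=1$; then $\tau\le1$. Let $t\in(0,1]$ and suppose that $B=\{x:s\zeta_1(x)<t\}$ has $\mu(B)>\delta$. We derive a lower bound on $t$. Set $m=\lceil\log_2(s/\sqrt t)\rceil$, and take $B_*$ from Lemma \ref{lem:spread} with $\delta/(2\Lambda)$ in place of $\delta$. Then $\mu(B_*)\ge\delta/2$. Write $W=C(m/\delta)^a\ge1$ for the resulting factor in that lemma.

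Let $\psi_0(Z_1)=\sgn(G(Z_1)-\E[G(Z_1)\mid X_1])$ and $\psi(Z_1)=\psi_0(Z_1)-\E[\psi_0(Z_1)\mid X_1]$. Thus $|\psi|\le2$ and $\E[\psi(Z_1)\mid X_1]=0$. Define
\[
\Gamma(x,u)=\E[\psi(Z_1)T(x)\mid X_1=u]=\E[\psi(Z_1)g_x(Z_1)\mid X_1=u].
\]
The definition of $\tau$ and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:Gamma}
\Gamma(u,u)\ge\tau,\qquad\int\Gamma(x,u)^2\mu(du)\le4\zeta_1(x).
\end{equation}
Let $\mathcal X$ be the event that $1$ is exposed at level $m$, and put
\[
\beta(u)=\Pr(\mathcal X\mid X_1=u),\qquad\Gamma_0(x,u)=\E[\psi(Z_1)T(x)\one_{\mathcal X^c}\mid X_1=u].
\]
By Lemma \ref{lem:flat} and linearity of \eqref{eq:flat}, the bounded function $\Gamma_0(\cdot,u)$ is $m$-flat at $u$. By Cauchy-Schwarz, $|\Gamma(x,u)-\Gamma_0(x,u)|\le2\sqrt{\beta(u)}$ for every $x$. Lemma \ref{lem:spread} and \eqref{eq:vol} therefore give, for $u\in B_*$,
\begin{equation}\label{eq:pointwise}
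\tau\le W2^m\int_{B\cap H_m(u)}|\Gamma(x,u)|\,dx+CWm^{p-1}\sqrt{\beta(u)} .
\end{equation}

Integrate \eqref{eq:pointwise} over $B_*$ with respect to $\mu$. The conditions $x\in H_m(u)$ and $u\in H_m(x)$ are equivalent, and for $x\in B$, \eqref{eq:Gamma} and \eqref{eq:vol} yield
\[
\int_{H_m(x)}|\Gamma(x,u)|\,\mu(du)\le C\big(m^{p-1}2^{-m}t/s\big)^{1/2}.
\]
Lemma \ref{lem:exposed} yields $\int\sqrt\beta\,d\mu\le\Pr(\mathcal X)^{1/2}\le Cm(s2^{-m})^{1/(4p)}$. Since $s/\sqrt t\le2^m\le2s/\sqrt t$, we obtain
\[
\frac{\tau\delta}2\le CWm^p\Big\{(t2^m/s)^{1/2}+(s2^{-m})^{1/(4p)}\Big\}\le CWm^p\,t^{1/(8p)} .
\]
Now $m\le C\log s\cdot\log(e/t)$ and $\log^{a+p}(e/t)\,t^{1/(8p)}\le Ct^{1/(9p)}$. It follows that
\[
t\ge c_1\tau^{9p}(\delta/\log s)^{9p(a+p)}
\]
for some $c_1\in(0,1]$ depending only on $p$ and $\Lambda$. When $t$ is half of the right side, we must therefore have $\mu(B)\le\delta$. This proves the theorem with $A=9p(a+p)$.
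\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
\emph{Moments.} We use potential nearest neighbors, following \cite{LJ}. Let $\mathcal N(x)$ be the set of $i\in\{2,\dots,s\}$ for which the closed box spanned by $x$ and $X_i$ contains fewer than $k$ of the points $X_l$ with $l\notin\{1,i\}$. Every $i\ge2$ in the leaf of $x$ belongs to $\mathcal N(x)$. Given $X_i$, the number $\nu$ of such points is binomial with $s-2$ trials and success probability at least $d(x,X_i)/\Lambda$. Hence
\[
\Pr(i\in\mathcal N(x)\mid X_i)\le2^k\,\E[2^{-\nu}\mid X_i]\le2^ke^{-sd(x,X_i)/(4\Lambda)} .
\]
By \eqref{eq:vol},
\[
\E|\mathcal N(x)|\le Cs\int_0^\infty e^{-v}\,\vol\{u:d(x,u)\le4\Lambda v/s\}\,dv\le r,
\]
where $r=C(\log s)^{p-1}\ge2$. Let $Y^*(x)=\max_{i\in\mathcal N(x)}|Y_i|$, which is independent of $Z_1$. We have $|T(x)|\le\max\{|Y_1|,Y^*(x)\}$, and $\mathcal N(x)$ depends only on the features. Thus, by (A2),
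\[
\E[T(x)^4\mid X_1=u]\le\Lambda(1+r)=:L^4 .
\]
This $L$ is admissible in Theorem \ref{thm:general}, and $\|T(x)-\theta(x)\|_4\le2L$. It remains to show that $\tau\ge c(\log s)^{-A}$.

\emph{The case $k=1$.} Here $G(u,y)=y$. With $\varepsilon=Y-\E[Y\mid X]$, H\"older's inequality gives $\E\varepsilon^2\le(\E|\varepsilon|)^{2/3}(\E\varepsilon^4)^{1/3}$ conditionally on $X=u$. By (A2), $\tau\ge1/(4\Lambda^2)$.

\emph{The case $k>1$.} Let $\overline F(t)$ and $\underline F(t)$ be the supremum and infimum over $u$ of $\Pr(|Y|>t\mid X=u)$. Let $t$ be the smallest of $1,2,4,\dots$ with $\overline F(t)\le r^{-2}$. By Cauchy-Schwarz,
\[
\E Y^*(u)\le t+\E\sum_{i\in\mathcal N(u)}|Y_i|\one\{|Y_i|>t\}\le t+r\Lambda^{1/4}\overline F(t)^{1/2}\le2\Lambda t .
\]
The weight of $Y_1$ in $T(X_1)$ lies in $[1/k,1]$, and the other responses contribute at most $Y^*(X_1)$ in absolute value. Therefore
\[
|G(u,y)|\ge|y|/k-2\Lambda t,\qquad|\E[G(Z_1)\mid X_1=u]|\le3\Lambda t .
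\]
These two values differ by at least $1$ when $|y|>6k\Lambda t$, so $\tau\ge\underline F(6k\Lambda t)$.

We also have $\overline F(t/(2\Lambda))\ge r^{-2}/(4\Lambda^3)$. For $t\ge2$ this follows from the minimality of $t$. For $t=1$ it follows from (A2) and the Paley-Zygmund inequality applied to $Y^2$. Applying (A3) a total of $j=\lceil\log_2(12k\Lambda^2)\rceil$ times gives $\underline F(6k\Lambda t)\ge c\,r^{-2\Lambda^j}$, as required.
\end{proof}

\subsection{An Exceptional Test Point}\label{app:exception}

\begin{proof}[Proof of Proposition \ref{prop:exception}]
Let $\xi_i=\sgn(X_{i,1}-1/2)$ and define the kernel
\[
h^*=\sgn\Big(\sum_{i=1}^sY_i\Big)\,\sgn\Big(\sum_{i=1}^s\xi_i\Big).
\]
Order the subsample by $|X_{i,1}-x_{0,1}|$. Call the $r$th point a \emph{record} if it has the smallest value of $|X_{i,2}-x_{0,2}|$ among the first $r$ points. The record indicators are independent with means $1/r$.

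Any record can be made the point in the leaf of $x_0$. Indeed, at most two midpoint cuts along the first coordinate isolate the first $r$ points in a slab containing $x_0$. Splitting this slab fully along the second coordinate places $x_0$ with the nearest of them in that coordinate. The other cells are split fully along the first coordinate.

Our learner does this for the first record whose response equals $h^*$, or for the first point if there is no such record. If $R$ is the number of records, then
\[
\Pr(T(x_0)\ne h^*)\le\Pr(\text{all records have the same response})=2\,\E2^{-R}=2\prod_{r=1}^s\Big(1-\frac1{2r}\Big)\le\frac2{\sqrt s}.
\]
Reversing all responses changes the signs of $T(x_0)$ and $h^*$, so both have mean zero. If $U^*$ is the complete U-statistic with kernel $h^*$, it follows that
\[
\E(U(x_0)-U^*)^2\le8\sqrt s/n=o(s^2/n^2).
\]

The expansion of $\sgn(\sum_iY_i)$ in products of the $Y_i$ has only terms of odd degree. Its linear coefficient $\alpha=\E|\sum_{i\le s}Y_i|/s$ satisfies $s\alpha^2\to2/\pi$. The same holds for the $\xi_i$. Hence $h^*$ equals $\alpha^2\sum_{i,j}Y_i\xi_j$ plus components of order at least three, and the latter contribute variance at most $(s/n)^3$ to $U^*$. With sums now running over all $n$ observations,
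\[
\frac ns\,U^*=\alpha^2\frac{s-1}{n-1}\sum_iY_i\sum_j\xi_j+\alpha^2\frac{n-s}{n-1}\sum_iY_i\xi_i+O_P\big(\sqrt{s/n}\big).
\]
The second term is $O_P(\sqrt n/s)=o_P(1)$. The first converges in law to $(2/\pi)\mathcal Z_1\mathcal Z_2$.
\end{proof}

\section{Proofs in Section \ref{sec:BE}}

\subsection{Berry-Esseen Bounds}\label{app:BE}

We use the following consequence of Theorem 3 of \cite{PCM}, which rests on the concentration inequality of \cite{CS}. If $s\le n/2$ and $\bar U$ is the complete U-statistic of a centered non-random kernel $\bar h$ with $\zeta_1>0$, then
\begin{equation}\label{eq:complete}
\sup_z\Big|\Pr\Big\{\bar U\le z\sqrt{s^2\zeta_1/n}\Big\}-\Phi(z)\Big|\le\frac{6.1\,\E|g|^3}{\sqrt n\,\zeta_1^{3/2}}+(1+\sqrt2)\Big(\frac{\V(\bar h)}{n\zeta_1}\Big)^{1/2}.
\end{equation}
We also use the elementary bound $\sup_z|\Phi(z/\sqrt b)-\Phi(z)|\le C|b-1|$ for $b\ge1/2$.

\begin{proof}[Proof of Proposition \ref{prop:BE}]
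All constants in this proof are absolute. Put $\epsilon=\kappa^3(\sqrt{s/n}+N^{-1/2})$. We may assume $\epsilon\le1/4$, so that $s\le n/2$. The event $\hat N=0$ has probability at most $e^{-N}\le\epsilon$, so we may also assume $\theta=0$. Write
\[
M=\binom ns,\qquad\pi=N/M,\qquad\sigma_1^2=s^2\zeta_1/n,\qquad\sigma^2=\sigma_1^2+\zeta_s/N .
\]
Since $M\ge(n/s)^4$, \eqref{eq:kappa} gives
\begin{equation}\label{eq:M}
1/M\le\epsilon^8,\qquad\zeta_s/(M\sigma_1^2)\le\kappa^2(s/n)^3\le\epsilon^3 .
\end{equation}

\emph{The complete part.} Let $\bar h=\E_\omega h$, which has the same projection $g$ as $h$, and let $\bar U$ be its complete U-statistic. Consider the map $f\mapsto(\E[f\mid Z_i]-\E f)_{i\le s}$, with counting measure on the index $i$. Its norm is at most $1$ in $L^2$, by orthogonality, and at most $2$ in $L^\infty$. Riesz-Thorin interpolation gives $s\E|g|^3\le2\E|h|^3\le2\kappa^3(s\zeta_1)^{3/2}$. By \eqref{eq:complete},
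\begin{equation}\label{eq:Ubar}
\sup_y|\Pr(\bar U\le y)-\Phi(y/\sigma_1)|\le C\epsilon .
\end{equation}

\emph{The remainder.} By monotonicity and $1-\Phi(\epsilon^{-1/2})\le\epsilon$, it is enough to bound $|\Pr(U\le y)-\Phi(y/\sigma)|$ for $y^2\le\sigma^2/\epsilon$. Fix such a $y$ and let
\[
\Xi=\frac1N\sum_S\Big\{\rho_S\big(h(Z_S;\omega_S)-y\big)-\pi\big(\bar h(Z_S)-y\big)\Big\}.
\]
When $\hat N>0$, the events $\{U\le y\}$ and $\{\bar U+\Xi\le y\}$ coincide. Given the data, $\Xi$ is a sum of independent centered variables with total variance
\[
V=\frac1{NM}\sum_S\Big\{\E_\omega\big(h(Z_S;\omega)-y\big)^2-\pi\big(\bar h(Z_S)-y\big)^2\Big\}.
\]
Put $v=\E V$ and $\nu^2=\zeta_s+y^2$. Then $(1-\pi)\nu^2/N\le v\le\nu^2/N$ and $\|h-y\|_4\le2\kappa\nu$.

Suppose first that $\pi>1/2$. By \eqref{eq:M}, $1\le\sigma^2/\sigma_1^2\le1+2\epsilon^3$ and $v\le C\epsilon^3\sigma_1^2$. Chebyshev's inequality gives $\Pr(|\Xi|>\epsilon\sigma_1)\le C\epsilon$, and the claim follows from \eqref{eq:Ubar}.

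Suppose now that $\pi\le1/2$, so that $v\ge\nu^2/(2N)$. The variable $NV$ is a complete U-statistic whose kernel lies between $0$ and $\E_\omega(h-y)^2$. Hence $\V(NV)\le16(s/n)\kappa^4\nu^4$, which gives
\[
\E|V/v-1|\le8\epsilon,\qquad\Pr(V<v/2)\le16\epsilon .
\]
The sum of the conditional third absolute moments of the terms of $\Xi$ has expectation at most $8\E|h-y|^3/N^2\le C\epsilon v^{3/2}$. On $\{V\ge v/2\}$, apply the classical Berry-Esseen theorem conditionally on the data and then replace $V$ by $v$. With $\mathcal Z$ an independent standard normal variable, this yields
\[
\big|\Pr(\bar U+\Xi\le y)-\Pr(\bar U+\sqrt v\,\mathcal Z\le y)\big|\le C\epsilon .
\]
Conditioning on $\mathcal Z$ and using \eqref{eq:Ubar}, the second probability is within $C\epsilon$ of $\Phi(y/\sqrt{\sigma_1^2+v})$. Finally, by \eqref{eq:M} and $1/N\le\epsilon^2$,
\[
-\epsilon^3\sigma^2\le-\zeta_s/M\le\sigma_1^2+v-\sigma^2\le y^2/N\le\epsilon\sigma^2 .
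\]
Replacing $\sigma_1^2+v$ by $\sigma^2$ therefore costs at most $C\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:clt}]
Take $\mathcal E$ from Theorem \ref{thm:ratio}. It does not depend on $n$ or $N$. Applying Proposition \ref{prop:BE} with $h=T(x)$ for $x\notin\mathcal E$ proves Theorem \ref{thm:main}.

Taking $\delta=(\log s)^{-2}$ and multiplying the exponent by six gives the first claim of Theorem \ref{thm:clt}. These values of $\delta$ are summable over powers of two. By the Borel-Cantelli lemma, almost every $x$ lies in only finitely many of the corresponding sets $\mathcal E_s$, which gives the second claim.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The tree returns the response of the nearest point in the first coordinate. In both parts, $\theta=0$, $\zeta_s=1$ and $\zeta_1=\int_0^1(1-v)^{2s-2}dv=1/(2s-1)$.

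For the first part, the forest is the bagged nearest neighbor estimate \cite{BD}. Its weights are nonnegative, sum to one, and depend only on the ranks of the distances. Let $\sigma_*^2=\V(U)\ge s^2\zeta_1/n\ge s/(2n)$. Then $U/\sigma_*$ has the law of $\sum_iw_iY_i$ for constants $w_i\ge0$ with $\sum_iw_i^2=1$ and $\sum_iw_i=1/\sigma_*$. By Cauchy-Schwarz, $\sum_iw_i^3\ge\sigma_*$. Since $b^3/6\le b-\arctan b\le b^3/3$ on $[0,1]$, for $t\in[1/2,1]$ we have
\[
-\E\sin(tU/\sigma_*)=\prod_i(1+t^2w_i^2)^{-1/2}\,\sin\Big(\sum_i(tw_i-\arctan tw_i)\Big)\ge c\sigma_* .
\]
Fix a nonzero smooth $\chi\ge0$ supported in $[1/2,1]$, and let $f(y)=\int\chi(t)\sin(ty)\,dt$. This is an odd Schwartz function, so it has mean zero under every centered normal law. Integration by parts gives
\[
c\sigma_*\le|\E f(U/\sigma_*)|\le\|f'\|_1\,\Delta(x).
\]

For the second part, $\hat NU$ is an integer. By the Chernoff bound,
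\[
\Pr\{0<U<1/(2N)\}\le\Pr(\hat N>2N)\le e^{-N/3}.
\]
The approximating normal law has variance at most $s/n+1/N\le2/N$, so it gives this interval probability at least $c/\sqrt N$. The two probabilities differ by at most $2\Delta(x)$.
\end{proof}

\end{document}
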